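\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\diam}{diam}

\title{The cost of defensive forecasting in linear protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear protocol, a fixed-point theorem provides Forecaster with a move
on which a continuous Skeptic cannot gain.
We determine how hard it is to find such a move, for every linear protocol.
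Holding a Lipschitz Skeptic's gain to $\eps$ takes a number of evaluations
of his strategy whose logarithm is,
up to factors polylogarithmic in $1/\eps$,
the metric entropy of the forecast space at a scale of order $\sqrt\eps$.
This characterizes the oracle complexity of Lipschitz variational inequalities
on all compact convex sets in Hilbert space.
The upper bound improves on exhaustive search, which works at scale $\eps$.
The lower bound extends the exponential bounds for Brouwer fixed points
from cubes to all convex sets and all norms.
We apply these results to kernel forecasting with Lipschitz features.
With arbitrarily many classes,
attaining the guarantee of the K29 strategy, up to a constant factor,
for $n$ rounds takes $\exp(n^{1/3+o(1)})$ kernel evaluations.
If only calibration and resolution are required,
the exponent drops from $1/3$ to $1/4$.
Both exponents are optimal, with no complexity-theoretic assumptions.
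\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \cite{VNTS}, Vovk, Nouretdinov, Takemura and Shafer proved
that Forecaster can stop any continuous Skeptic from making money
when the forecasts range over a compact convex set $\FF$ in a Hilbert space.
From this meta-theorem they derived the K29 strategy,
which is deterministic and has good calibration and resolution on every sequence.
Each forecast is obtained from the Schauder-Tikhonov theorem,
and their paper closes by asking for methods that find it,
at least approximately, within a time known in advance.

This paper answers that question for Lipschitz strategies and kernels.
The protocol and the measure of cost are described in \S\ref{sec:protocol}.
Our main result, stated in \S\ref{sec:meta}
and proved there and in Appendices \ref{app:approx} and \ref{app:hidden},
expresses the cost of a forecast through the metric entropy of $\FF$.
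The obvious way to hold Skeptic's gain to $\eps$
is to try all points of a net of mesh about $\eps$.
We show that the right mesh is $\sqrt\eps$, whatever the shape of $\FF$.
For $m\ge\eps^{-2}$ classes the cost is $m^{\Theta(1/\eps)}$,
where the obvious method gives $m^{O(1/\eps^2)}$.
The algorithm iterates each member of a fixed list of contractions
a logarithmic number of times and keeps the best result.

In \S\ref{sec:K29} we use this algorithm to implement K29 in subexponential time,
with an exponent that does not depend on the number of classes.
We also find that K29 is not the cheapest way to obtain calibration and resolution:
replacing its Hilbert norm by a Schatten norm gives a smaller exponent.
In \S\ref{sec:optimality} we show that no strategy, defensive or not,
improves on these exponents when the kernel is accessed through its values.
For specific kernels, including the one used in \cite{VNTS},
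we obtain lower bounds under complexity-theoretic assumptions.

Exponential lower bounds for fixed points
were proved for the cube with the maximum norm
by Hirsch, Papadimitriou and Vavasis \cite{HPV}
(see also \cite{CD,Babichenko}),
and for the cube with the Euclidean norm by Rubinstein \cite{Rub16}.
Anagnostides et al.\ \cite{ACPSY} prove PPAD-hardness on general convex domains.
We know of no earlier bounds that match on every domain.
Our lower bound combines the hidden path of \cite{HPV}
with the fan of triangles by which Lin and Sternfeld \cite{LS}
showed that convex sets that are not totally bounded
carry Lipschitz maps without approximate fixed points.
On the side of algorithms,
enumeration of nets underlies the approximation schemes of \cite{LMM,Barman},
and the scale $\sqrt\eps$ is familiar for quadratic objectives \cite{Vavasis},
where it comes from linearization.
A Lipschitz field cannot be linearized in this way.
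We use instead the stable approximations of \cite{CDPW}
and an iteration of the kind found in work on the duality of entropy \cite{AMS}.

Throughout, as in \cite{VNTS}, Reality sees the forecast before she moves.
If Forecaster may conceal a random choice from her,
minimax problems take the place of fixed points \cite{FH},
and efficient methods are available \cite{EVI,FP}.
The link between deterministic calibration and Nash equilibria
is due to Kakade and Foster \cite{KF},
and Hazan and Kakade \cite{HK} used it to show
that weak calibration is computationally hard.
Our results for specific kernels follow their idea.

\section{Forecasting with a budget}
\label{sec:protocol}

Let $\LL$ be a real Hilbert space, $\YY\subset\LL$ a non-empty compact set,
and $\FF$ its closed convex hull, which is also compact.
We choose the unit of length so that $\diam\FF\le2$.
The game studied in \cite{VNTS} is the following.

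\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Linear Forecasting Game}\\
\textbf{Players:} Reality, Forecaster, Skeptic\\
\textbf{Protocol:}\\
\>$\K_0:=0$.\\
\>FOR $n=1,2,\ldots$:\\
\>\>Reality chooses a datum $x_n\in\XX$.\\
\>\>Skeptic chooses a continuous vector field $S_n:\FF\to\LL$.\\
\>\>Forecaster chooses a forecast $f_n\in\FF$.\\
\>\>Reality chooses an observation $y_n\in\YY$.\\
\>\>$\K_n:=\K_{n-1}+\ip{S_n(f_n)}{y_n-f_n}$.\\
\>END FOR
\end{tabbing}

\noindent
The most that Skeptic can win with the field $S$ against the forecast $f$ is
\[
  \gain(S,f):=\max_{y\in\YY}\ip{S(f)}{y-f}=\max_{y\in\FF}\ip{S(f)}{y-f}\ge0 .
\]
We call $f$ \emph{$\eps$-safe} if $\gain(S,f)\le\eps$;
in optimization such an $f$ is known
as an $\eps$-solution of the variational inequality for $-S$.
Theorem 1 of \cite{VNTS} says that a $0$-safe forecast exists.

Forecaster knows $\FF$ and learns about $S$
by evaluating it at points of his choice.
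Let $Q(\eps)$ be the least number of evaluations
with which a deterministic algorithm finds an $\eps$-safe forecast
for every $1$-Lipschitz field.
(For $\Lambda$-Lipschitz fields the number is $Q(\eps/\Lambda)$.)
Let $Q_{\mathrm r}(\eps)\le Q(\eps)$ be the corresponding number
for randomized algorithms that succeed with probability at least $1/2$.

A \emph{$\delta$-net} of a set is a finite set
that comes within $\delta$ of each of its points.
The \emph{metric entropy} $\Ent(\delta)$
is the natural logarithm of the least size
of a $\delta$-net of $\FF$ contained in $\FF$.
We will also use the seminorm
\[
  |v|_*:=\max_{y,y'\in\FF}\ip{v}{y-y'}\le2\|v\|
\]
and the nearest-point projection $\sigma:\LL\to\FF$.
The latter is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:projection}
  \ip{v-\sigma(v)}{y-\sigma(v)}\le0,\qquad v\in\LL,\ y\in\FF .
\end{equation}
A \emph{$k$-cube of radius $R$} is a set
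$\{f_0+\sum_{i=1}^k s_iv_i : |s_i|\le1\}$,
where the $v_i$ are orthogonal vectors of length $R/\sqrt k$.
The letters $c$ and $C$ denote positive absolute constants,
not always the same ones.
Three protocols will serve as examples.

\subsection*{Multi-class forecasting}

Here $\YY$ is the standard basis of $\R^m$ and $\FF$ is the probability simplex.
For $2k\le m$ it contains a $k$-cube of radius $(2k)^{-1/2}$:
give the $i$th pair of classes the probabilities $(1\pm s_i)/(2k)$.

\subsection*{Distribution forecasting}

An observation $t\in[0,1]$ is represented by the indicator of $[t,1]$
in $\LL=L^2[0,1]$,
so that $\FF$ consists of the non-decreasing functions with values in $[0,1]$.
It is known that $\Ent(\delta)\le C/\delta$ (\cite{vdVW}, Theorem 2.7.5).
The step functions equal to $(2i-1+s_i)/(2k)$ on the $i$th of $k$ equal intervals
form a $k$-cube of radius $1/(2k)$.

\subsection*{Bounded regression}

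Here $\YY=\FF$ is the unit ball of $\R^m$.
It contains a $k$-cube of radius $1$ for each $k\le m$.

\section{A quantitative meta-theorem}
\label{sec:meta}

Our main result is that $\ln Q(\eps)$ is essentially $\Ent(\sqrt\eps)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that,
in every linear protocol and for every $\eps\in(0,1/2]$,
\begin{align*}
  \ln(1+Q(\eps))&\le C\bigl(1+\Ent(\sqrt\eps/C)\bigr)\ln^2(1/\eps),\\
  \ln(1+Q_{\mathrm r}(\eps))&\ge\frac{\Ent(C\sqrt\eps)}{C\ln(1/\eps)}-C .
\end{align*}
\end{theorem}

The algorithm is contained in the next lemma,
which we state in the generality needed in \S\ref{sec:K29}.
The field is split into a part $T$, whose value at the solution is guessed,
and a contraction $U$, which is iterated.
The map $T$ is never evaluated.

\begin{lemma}\label{lem:search}
Let $S:\FF\to\LL$ be $\Lambda$-Lipschitz.
Suppose that $T:\FF\to\LL$ is continuous,
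$U:\FF\to\LL$ is $\frac12$-Lipschitz, $b>0$, and
\begin{equation}\label{eq:split}
  \bigl|S(f)-b\bigl(T(f)+U(f)-f\bigr)\bigr|_*\le\eps/2,\qquad f\in\FF .
\end{equation}
Put $\eta:=\eps/(24b+12\Lambda)$ and assume $\eta\le1/2$.
For each point $z$ of an $\eta$-net of $T(\FF)$, apply the map
\[
  f\mapsto\sigma(z+U(f))
\]
$\lceil\log_2(2/\eta)\rceil+1$ times, starting anywhere in $\FF$.
Then one of the resulting points is $\eps$-safe.
\end{lemma}

\begin{proof}
By Schauder's theorem there is $f^*\in\FF$ with $f^*=\sigma(T(f^*)+U(f^*))$.
Consider a point $z$ of the net with $\|z-T(f^*)\|\le\eta$.
Its iterates $f^{(j)}$ satisfy
\[
  \|f^{(j+1)}-f^*\|\le\eta+\tfrac12\|f^{(j)}-f^*\| ,
\]
so that $\|f^{(j)}-f^*\|\le2\eta+2^{1-j}$.
The last two iterates, $f$ and $f'=\sigma(z+U(f))$,
are therefore within $3\eta$ of $f^*$.

The vector $v:=z+U(f)-f'$ is within $6\eta$ of $T(f^*)+U(f^*)-f^*$,
and $S(f')$ is within $3\Lambda\eta$ of $S(f^*)$.
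Applying \eqref{eq:split} at $f^*$, we obtain
\[
  |S(f')-bv|_*\le\eps/2+2(6b+3\Lambda)\eta=\eps .
\]
By \eqref{eq:projection}, $\ip{v}{y-f'}\le0$ for all $y\in\FF$.
Hence $\gain(S,f')\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:approx} in Appendix \ref{app:approx}, with $\theta:=\eps/4$,
gives a continuous map $T$, independent of $S$,
such that $|f-T(f)|_*\le\eps/4$ for all $f\in\FF$.
Condition \eqref{eq:split} then holds with $U:=S/2$ and $b:=2$,
and $\eta=\eps/60$.
By the same lemma, $T(\FF)$ has an $\eta$-net whose size has logarithm
at most $C(1+\Ent(\sqrt\eps/24))\ln^2(1/\eps)$.
Each point of the net costs $O(\ln(1/\eps))$ evaluations,
including one to compute the gain at the last iterate.
This proves the first inequality.

For the second, let $c_1$ be the constant
of Lemma \ref{lem:field} in Appendix \ref{app:hidden},
and put $\delta:=\sqrt{2\eps/c_1}$.
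We may assume $\delta<2$, since otherwise $\Ent(\delta)=0$.
By Lemma \ref{lem:packing}, for some $R\ge\delta$
a ball of radius $R$ centred in $\FF$
contains $\nu$ points of $\FF$ at mutual distances at least $R/2$,
where $\ln\nu\ge\Ent(\delta)/(C\ln(1/\eps))$.
Lemma \ref{lem:field} gives a random $1$-Lipschitz field
for which, with probability at least $3/4$,
the first $c_1\nu^{1/6}$ evaluations are all made at points
with gain at least $c_1R^2>\eps$.
Counting the algorithm's output as one more evaluation,
we get $1+Q_{\mathrm r}(\eps)>c_1\nu^{1/6}$.
\end{proof}

\begin{remark}
Forecaster cannot avoid the cost by being safe only on average.
Let Skeptic use the same field on every round
and let Reality maximize his gain.
If $\K_n\le\eps n$, one of $f_1,\ldots,f_n$ is $\eps$-safe,
and Reality can be simulated with $n$ evaluations.
\end{remark}

For distribution forecasting,
Theorem \ref{thm:main} gives $\ln Q(\eps)=\eps^{-1/2+o(1)}$.
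In the multi-class protocol the logarithmic factors can be removed
and the algorithm made explicit.

\begin{corollary}\label{cor:simplex}
In the multi-class protocol with $m\ge\eps^{-2}$ classes and $\eps\le c$,
both $Q(\eps)$ and $Q_{\mathrm r}(\eps)$ are $m^{\Theta(1/\eps)}$.
\end{corollary}

\begin{proof}
For $\theta\in(0,1)$ define
\begin{equation}\label{eq:threshold}
  T(f)_j:=\max(f_j-\theta,0),\qquad j=1,\ldots,m .
\end{equation}
The coordinates of $f-T(f)$ lie in $[0,\theta]$, so $|f-T(f)|_*\le\theta$.
At most $1/\theta$ coordinates of $T(f)$ are non-zero.
Rounding them down to multiples of $\eta\theta$
gives an $\eta$-net of $T(\FF)$ of size at most
\begin{equation}\label{eq:sparse}
  \bigl(1+m/(\eta\theta)\bigr)^{1/\theta}.
\end{equation}
Using this $T$ in the proof of Theorem \ref{thm:main} gives the upper bound.

For the lower bound put $s:=\lfloor c_1/\eps\rfloor\le\sqrt m$
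and $R:=\sqrt{2/s}$.
The uniform distributions on $s$-element sets of classes
are within $R$ of each other.
Two of them are at least $R/2$ apart
unless the sets share more than $3s/4$ elements,
and a given set has such an overlap with at most $2^sm^{s/4}$ sets.
A greedy choice therefore yields
$\nu\ge(m/s)^s/(2^sm^{s/4})\ge m^{s/8}$ points
at mutual distances at least $R/2$.
Since $c_1R^2>\eps$, it remains to apply Lemma \ref{lem:field}.
\end{proof}

\subsection*{Fixed points in normed spaces}

The construction in Appendix \ref{app:hidden} does not need an inner product.
It shows that for approximate fixed points, as opposed to safe forecasts,
exhaustive search is close to optimal on every convex set and in every norm.
Later sections do not use this result.

\begin{theorem}\label{thm:brouwer}
Let $\FF$ be a non-empty compact convex set of diameter at most $2$
in a normed space, and let $\delta\in(0,1/2]$.
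For any $2$-Lipschitz $g:\FF\to\FF$,
a point with $\|g(f)-f\|\le\delta$
can be found with $\exp\Ent(\delta/3)$ evaluations of $g$.
If a randomized algorithm finds such a point with probability at least $1/2$
for every such $g$, its number of evaluations $P$ satisfies
\[
  \ln(1+P)\ge\frac{\Ent(C\delta)}{C\ln(1/\delta)}-C .
\]
\end{theorem}

\begin{proof}
Any point of $\FF$ within $\delta/3$ of a fixed point will do,
which gives the first statement.
For the second, combine Lemmas \ref{lem:packing} and \ref{lem:hidden} as above.
If $g$ is the $\Lambda_0$-Lipschitz map of Lemma \ref{lem:hidden},
then $f\mapsto f+(g(f)-f)/(\Lambda_0+1)$ is $2$-Lipschitz,
takes $\FF$ into itself,
and has the same displacements up to a constant factor.
\end{proof}

\section{Fast versions of the K29 strategy}
\label{sec:K29}

Let $\Phi:\FF\times\XX\to\HH$ be a feature mapping into a Hilbert space.
Forecaster has access to it only through the kernel
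\[
  \mathbf{k}((f,x),(f',x')):=\ip{\Phi(f,x)}{\Phi(f',x')} .
\]
We call the kernel \emph{regular}
if $\|\Phi\|\le1$ and $\Phi(f,x)$ is $1$-Lipschitz in $f$ for each $x$.
An example is the Gaussian kernel $\exp(-\|f-f'\|^2/2)$,
multiplied by any kernel on $\XX$ bounded by $1$.

Skeptic now leaves the game, and the forecasts are judged by the operator
\[
  M_n:=\sum_{i=1}^n(y_i-f_i)\otimes\Phi(f_i,x_i),
  \qquad
  M_nh=\sum_{i=1}^n\ip{\Phi(f_i,x_i)}{h}\,(y_i-f_i),
\]
from $\HH$ to $\LL$.
Write $\|M\|_p$ for the Schatten norm,
that is, the $\ell_p$ norm of the singular values of $M$.
The K29 strategy guarantees $\|M_n\|_2\le2\sqrt n$ (\cite{VNTS}, Theorem 3).
Its calibration and resolution (\cite{VNTS}, Theorem 4)
amount to the weaker bound $\|M_n\|_\infty\le2\sqrt n$.
Indeed, $\|M_n\|_\infty$ is the best constant in the inequality
\begin{equation}\label{eq:calibration}
  \Bigl\|\sum_{i=1}^nF(f_i,x_i)(y_i-f_i)\Bigr\|\le\|M_n\|_\infty\|F\|
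\end{equation}
for functions $F$ in the reproducing kernel Hilbert space (RKHS) of $\mathbf{k}$.

Say that a protocol has \emph{entropy exponent} $a\in(0,\infty)$
if $\Ent(\delta)\le\kappa\delta^{-a}$ for some $\kappa$ and all $\delta>0$.
Every protocol is regarded as having entropy exponent $\infty$.
Define
\begin{equation}\label{eq:beta}
  \beta(p,a):=\frac{1}{2-2/p+4/a}.
\end{equation}

\begin{theorem}\label{thm:K29}
Let $p\in[2,\infty)$.
In a protocol with entropy exponent $a$,
Forecaster has a deterministic strategy that,
for every regular kernel and all $n$, guarantees
\begin{equation}\label{eq:guarantee}
  \|M_n\|_\infty\le\|M_n\|_p\le2\sqrt{pn}
\end{equation}
and makes $\exp(O(n^{\beta(p,a)}\ln^2n))$ kernel evaluations on round $n\ge2$.
In the multi-class protocol $\exp(O(n^{\beta(p,2)}\ln n))$ evaluations suffice,
whatever the number of classes.
The implicit constants depend only on $p$, $a$ and $\kappa$
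(only on $p$ in the multi-class case).
\end{theorem}

\begin{proof}
We use the squared Schatten norm as a potential,
as is common in online learning with matrices \cite{KST}.
Let $q:=p/(p-1)$.
By the inequality of Ball, Carlen and Lieb \cite{BCL},
\[
  \tfrac12\bigl(\|M+D\|_p^2+\|M-D\|_p^2\bigr)\le\|M\|_p^2+(p-1)\|D\|_p^2
\]
for all operators $M$ and $D$ of finite rank.
So $t\mapsto\|M+tD\|_p^2-(p-1)t^2\|D\|_p^2$ is concave
and lies below its tangent at $0$.
This gives
\begin{equation}\label{eq:smooth}
  \|M+D\|_p^2\le\|M\|_p^2+\operatorname{tr}(A^*D)+(p-1)\|D\|_p^2 ,
\end{equation}
where $A:=2\|M\|_p^{2-p}(MM^*)^{(p-2)/2}M$, with $A:=0$ if $M=0$.
Note that $\|A\|_q=2\|M\|_p$.

On round $n$ take $M:=M_{n-1}$ and consider the field
\[
  S(f):=A\,\Phi(f,x_n).
\]
The operator $MM^*$ is determined by the past moves and their Gram matrix,
and $M\Phi(f,x_n)$ by $n-1$ further values of the kernel.
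So each evaluation of $S$ costs fewer than $n$ kernel evaluations.
If $f_n$ is $4$-safe for $S$,
then \eqref{eq:smooth} with $D:=(y_n-f_n)\otimes\Phi(f_n,x_n)$ gives
\[
  \|M_n\|_p^2\le\|M_{n-1}\|_p^2+4+4(p-1),
\]
and \eqref{eq:guarantee} follows by induction.
It remains to find a $4$-safe forecast,
knowing that $\|A\|_q\le\Lambda:=4\sqrt{pn}$.

The field $S$ is $\Lambda$-Lipschitz and bounded by $\Lambda$.
Let $\tau>0$, and let $P$ be the orthogonal projection in $\LL$
onto the span of the singular vectors of $A$ with singular values above $\tau$.
The rank of $P$ is $r\le(\Lambda/\tau)^q$, and $(I-P)S$ is $\tau$-Lipschitz.
Let $T_0:\FF\to\LL$ be continuous with $|f-T_0(f)|_*\le1/(4\tau)$, and put
\[
  b:=2\tau,\qquad U:=\frac{(I-P)S}{2\tau},\qquad T:=T_0+\frac{PS}{2\tau}.
\]
Then $S(f)-b(T(f)+U(f)-f)=2\tau(f-T_0(f))$,
so Lemma \ref{lem:search} applies with $\eps=1$.
For the $\eta$-net of $T(\FF)$ we take the sum of an $\eta/2$-net of $T_0(\FF)$
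and an $\eta/2$-net of the ball of radius $\Lambda/(2\tau)$ in the range of $P$.
For the values of $\tau$ chosen below, $\ln(1/\eta)=O(\ln n)$,
and so the second net has size $\exp(O(r\ln n))$.

If $a<\infty$, take $\tau:=n^{q/(a+2q)}$
and obtain $T_0$ from Lemma \ref{lem:approx} with $\theta:=1/(4\tau)$.
The first net has size $\exp(O(\tau^{a/2}\ln^2n))$.
Since $\beta(p,a)=aq/(2a+4q)$,
both $\tau^{a/2}$ and $r$ are $O(n^{\beta(p,a)})$.
If $a=\infty$, take $\tau:=1/16$ and let $T_0$ be a constant point of $\FF$;
then $r=O(n^{q/2})=O(n^{\beta(p,\infty)})$.

In the multi-class protocol we first discard most of the classes.
The $j$th coordinate of $S$ is at most $\|A^*e_j\|$ in absolute value, and
\[
  \sum_j\|A^*e_j\|^2=\|A\|_2^2\le\|A\|_q^2\le\Lambda^2 .
\]
Keep the at most $4\Lambda^2$ classes with $\|A^*e_j\|>1/2$,
and one other class if there is one.
A forecast that is $1$-safe within the face spanned by these $O(n)$ classes
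is $2$-safe in the whole simplex.
Deleting the other rows of $A$ does not increase $\|A\|_q$,
so we can argue as above on this face,
with $\tau:=n^{q/(2+2q)}=n^{\beta(p,2)}$
and $T_0$ given by \eqref{eq:threshold} for $\theta:=1/(4\tau)$.
By \eqref{eq:sparse} the first net has size $\exp(O(\tau\ln n))$,
and $r=O(\tau)$.
\end{proof}

\begin{remark}
For $p=2$ the field $S$ is twice the field of the K29 strategy.
In the multi-class protocol the nets can be taken to be grids.
The remaining work consists of singular value decompositions,
matrix products and projections onto a simplex,
so it exceeds the number of evaluations by a factor polynomial in $m$ and $n$.
\end{remark}

\section{Optimality of the exponents}
\label{sec:optimality}

The next theorem applies to every strategy for Forecaster,
whether or not it looks for zeros of vector fields.

\begin{theorem}\label{thm:lower}
Suppose that $\FF$ contains a $k$-cube of radius $R$.
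Consider a strategy for Forecaster, possibly randomized,
that makes at most $ce^{k/18}-n$ kernel evaluations in the first $n$ rounds.
There are a regular kernel, not depending on the data,
and a strategy for Reality such that, with probability at least $3/4$,
\[
  \|M_n\|_p\ge\frac{cR^2n}{k^{1-1/p}}\qquad\text{for all }p\in[2,\infty].
\]
\end{theorem}

\begin{proof}
Two vertices of the cube that differ in at least $k/16$ signs
are at least $R/2$ apart.
By Hoeffding's inequality, at most $2^ke^{-k/3}$ vertices
differ from a given one in fewer signs.
So there are $\nu\ge e^{k/3}$ vertices at mutual distances at least $R/2$.
Let $S$ be the random field that Lemma \ref{lem:field} gives
for these vertices and the centre of the cube.
It takes values in a subspace of $\LL$ of dimension at most $k$.

Put $\HH:=\LL$ and $\Phi(f,x):=S(f)$; this defines a regular kernel.
Let Reality choose $y_i$ maximizing $\ip{S(f_i)}{y}$ over $\YY$,
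breaking ties by a fixed rule.
A kernel evaluation takes two evaluations of $S$, and Reality's move takes one.
For $c\le c_1/2$ the whole play thus takes at most $c_1\nu^{1/6}$ evaluations,
among them those at $f_1,\ldots,f_n$.
With probability at least $3/4$, therefore,
\[
  c_1R^2n\le\sum_{i=1}^n\ip{S(f_i)}{y_i-f_i}
  =\operatorname{tr}M_n\le\|M_n\|_1\le k^{1-1/p}\|M_n\|_p ,
\]
where the last step uses $\operatorname{rank}M_n\le k$.
By averaging, some fixed $S$ has the same property.
\end{proof}

\begin{corollary}\label{cor:exponents}
Fix $p\in[2,\infty]$ and $B>0$, and let $n$ be large.
Consider multi-class forecasting with $m\ge n$ (and put $a:=2$),
distribution forecasting ($a:=1$),
or bounded regression with $m\ge n$ ($a:=\infty$).
Any strategy that, for every regular kernel and every strategy for Reality,
achieves $\|M_n\|_p\le B\sqrt n$ with probability at least $1/2$
needs $\exp(\Omega(n^{\beta(p,a)}))$ kernel evaluations in the first $n$ rounds.
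\end{corollary}

\begin{proof}
For $k\le n/2$ each of these protocols contains a $k$-cube
of radius at least $k^{-1/a}/2$.
The bound in Theorem \ref{thm:lower}
is then at least $cn\,k^{-1/(2\beta(p,a))}$.
This exceeds $B\sqrt n$ when $k$ is a small enough multiple of $n^{\beta(p,a)}$.
\end{proof}

Theorem \ref{thm:K29} and Corollary \ref{cor:exponents} determine
the infimum of the numbers $\beta$ for which $\exp(O(n^\beta))$ evaluations
are enough to guarantee an error of $O(\sqrt n)$.
For the last column below,
Theorem \ref{thm:K29} is used with a large fixed $p$.
\begin{center}
\begin{tabular}{lcc}
  & K29 guarantee & calibration and resolution\\
  & ($p=2$) & ($p=\infty$)\\\hline
  distribution forecasting & $1/5$ & $1/6$\\
  multi-class forecasting & $1/3$ & $1/4$\\
  bounded regression & $1$ & $1/2$
\end{tabular}
\end{center}
Theorem \ref{thm:lower} also limits what a budget polynomial in $n$ can buy:
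already with $O(\ln n)$ classes,
Reality can force $\|M_n\|_\infty=\Omega(n/\ln^2n)$.

\subsection*{Specific kernels}

When the kernel is given by a formula, evaluations reveal nothing new,
and we measure running time on a Turing machine instead.
We consider the multi-class protocol without data and the kernels
\begin{equation}\label{eq:kernels}
  \ip{f}{f'},\qquad
  \exp\bigl(-\|f-f'\|^2/2\bigr),\qquad
  \exp\Bigl(-\sum_{j=1}^m|f_j-f'_j|\Bigr).
\end{equation}
The first two are regular.
The third is the product Sobolev kernel of \cite{VNTS},
scaled to equal $1$ on the diagonal.

By a \emph{polymatrix game} we mean a game
whose $k$ players are the vertices of a graph of maximum degree $3$.
Each player has two actions,
and player $i$ receives the sum, over his neighbours $j$,
of payoffs $u_{ij}(s,t)\in[0,1]$ that depend on their actions $s$ and $t$.
A player's \emph{regret} at a profile of mixed strategies
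is the most he can gain by deviating.
Rubinstein \cite{Rub18} proved that, for some constant $\eps_0>0$,
it is PPAD-hard to find a profile at which all regrets are at most $\eps_0$.
The following stronger statement is a form of the conjectures
of Babichenko, Papadimitriou and Rubinstein \cite{BPR},
and we use it only as an assumption.
\begin{quote}
(H) There is $\eps_0>0$ such that no algorithm
finds a profile with average regret at most $\eps_0$
in time $\exp(O(k^\alpha))$ with $\alpha<1$.
\end{quote}

\begin{theorem}\label{thm:ppad}
Fix one of the kernels \eqref{eq:kernels}
and consider deterministic strategies for Forecaster that take $m$ as an input.
\begin{enumerate}
\item[(a)]
If a strategy runs in time polynomial in $m$ and $n$
and guarantees $\|M_n\|_\infty\le m^{O(1)}n^{\alpha}$ for some $\alpha<1$,
then all problems in PPAD can be solved in polynomial time.
\item[(b)]
Under \textup{(H)}, no strategy that guarantees $\|M_n\|_\infty=O(\sqrt n)$,
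uniformly in $m$, runs in time $m^{O(1)}\exp(O(n^\beta))$ with $\beta<1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard device of merging all players into one.
Given a game and a rational $\gamma\in(0,1]$, put $W:=3+4/\gamma^2$
and take as classes the $m=2k$ pairs $(i,s)$ of a player and an action.
For $f\in\FF$ define
\[
  \mu_i:=\sum_sf_{is},\qquad
  v_{is}:=\sum_{j\sim i}\sum_tu_{ij}(s,t)f_{jt},\qquad
  (Af)_{is}:=v_{is}-W\mu_i .
\]
We claim that if $f$ is $(\gamma/k)$-safe for the linear field $A$,
then the profile $\xi_{is}:=f_{is}/\mu_i$ (arbitrary if $\mu_i=0$)
has average regret at most $10\gamma$.

Some $\mu_i$ is at most $1/k$,
so some coordinate of $Af$ is at least $-W/k$.
Hence
\[
  -\frac{W+1}{k}\le\ip{Af}{f}
  \le\sum_i\sum_{j\sim i}\mu_i\mu_j-W\sum_i\mu_i^2
  \le-(W-3)\sum_i\mu_i^2 .
\]
It follows that $\sum_i\mu_i^2\le(1+\gamma^2)/k$,
and by the Cauchy-Schwarz inequality $\sum_i|\mu_i-1/k|\le\gamma$.
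Put $\tilde r_i:=\max_sv_{is}-\sum_s\xi_{is}v_{is}$;
then $\sum_i\mu_i\tilde r_i\le\gain(A,f)\le\gamma/k$.
The payoff of player $i$ for action $s$ differs from $kv_{is}$
by at most $d_i:=\sum_{j\sim i}|k\mu_j-1|$, and $\sum_id_i\le3k\gamma$.
His regret $r_i$ is thus at most $k\tilde r_i+2d_i$, and it is also at most $3$.
Therefore
\[
  \frac1k\sum_ir_i
  \le\sum_i\min(\mu_i,1/k)\,r_i+3\gamma
  \le\gamma+6\gamma+3\gamma ,
\]
as claimed.

For each of the three kernels there is a function $w\ge1/e$ on $\FF$
such that the functions $F_j(f):=w(f)\ip{f}{e_j}$ have norm at most $1$ in the RKHS.
For the first kernel $w=1$.
For the second, $w(f)=\exp(-\|f\|^2/2)$,
as one sees by expanding $\exp\ip{f}{f'}$ in a power series.
For the third, the RKHS of $e^{-|z-z'|}$ on $\R$
has squared norm $\frac12\int(F^2+F'^2)$,
so $e^{-|z|}$ and $\max(z,0)e^{-z}$ have norms $1$ and $1/2$.
The tensor product of the latter function in coordinate $j$
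and the former in all other coordinates equals $\ip{f}{e_j}/e$ on $\FF$.

Run the strategy against a Reality who chooses $y_l$
to maximize $\ip{Af_l}{y}$ on round $l$.
The columns of $A$ have norm at most $2W+6$, so \eqref{eq:calibration} gives
\[
  \frac1e\sum_{l=1}^n\gain(A,f_l)
  \le\sum_{j=1}^m\Bigl\langle Ae_j,\sum_{l=1}^nF_j(f_l)(y_l-f_l)\Bigr\rangle
  \le2k(2W+6)\|M_n\|_\infty .
\]
Thus one of the forecasts is $(\gamma/k)$-safe
as soon as $\|M_n\|_\infty/n\le c\gamma^3/k^2$.
For (a) take $\gamma$ of order $\eps_0/k$; then $n=k^{O(1)}$ rounds suffice.
For (b) take $\gamma$ of order $\eps_0$; then $n=O(k^4)$ rounds suffice,
and the total time is $\exp(O(k^{4\beta}))$ up to a polynomial factor.
\end{proof}

\section{Further research}
\label{sec:further}

The two bounds in Theorem \ref{thm:main} differ by powers of $\ln(1/\eps)$.
It would be interesting to know whether $Q(\eps)$ is always
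polynomially related to the covering number at a scale of order $\sqrt\eps$,
up to factors polynomial in $1/\eps$,
as it is in Corollary \ref{cor:simplex}.
The feature mapping of the Sobolev kernel in \eqref{eq:kernels}
is only H\"older continuous,
so Theorem \ref{thm:K29} does not cover it,
and we have not determined its exponent.
Finally, for the linear and Gaussian kernels
the exponent $1/4$ has been shown optimal only under (H).

\appendix

\section{Low-dimensional approximation}
\label{app:approx}

The square root in Theorem \ref{thm:main} comes from the following lemma.
It turns approximation to within $\sqrt\theta$ in the Hilbert norm
into approximation to within $\theta$ in the seminorm $|\cdot|_*$.

\begin{lemma}\label{lem:approx}
For each $\theta\in(0,1)$ there is a continuous map $T:\FF\to\LL$
such that $|f-T(f)|_*\le\theta$ for all $f\in\FF$
and, for each $\eta\in(0,1/2]$, the set $T(\FF)$ has an $\eta$-net of size at most
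\[
  \exp\Bigl(C\bigl(1+\Ent(\sqrt\theta/12)\bigr)\ln(2/\theta)\ln(1/\eta)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\gamma:=\sqrt\theta/2$ and $K:=\FF-\FF$.
The set $K$ is compact, convex and symmetric,
and it lies in the ball of radius $2$ about $0$.
It has a $\gamma/3$-net $\mathcal N$ of size at most $\exp(2\Ent(\gamma/6))$.

We first approximate $K$ in the Hilbert norm, following \cite{CDPW}.
By the Johnson-Lindenstrauss lemma \cite{JL},
for some $k\le C(1+\Ent(\gamma/6))$ there is a map $\mathcal N\to\R^k$
that multiplies every distance by a factor in $[1/2,1]$.
By Kirszbraun's theorem \cite{Kirszbraun},
a Lipschitz map from a subset of one Hilbert space to another
extends to the whole space with the same constant.
Extend our map to a $1$-Lipschitz $\varphi:\LL\to\R^k$
and its inverse to a $2$-Lipschitz $\psi:\R^k\to\LL$.
Then $G:=\psi\circ\varphi$ is $2$-Lipschitz
and fixes each point of $\mathcal N$, so
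\begin{equation}\label{eq:G}
  \|w-G(w)\|\le\gamma,\qquad w\in K .
\end{equation}
Since $\varphi(K)$ lies in a ball of radius $2$ in $\R^k$,
the set $G(K)$ has an $\eta/2$-net of size at most $(1+16/\eta)^k$.

Next we show that a short vector is the sum of a vector
that is small in $|\cdot|_*$ and a multiple of an element of $K$.
Let $\rho,t>0$ and $\|v\|\le\rho$.
Let $u$ be the point nearest to $v$
in the closed convex set $\{u':|u'|_*\le t\}$.
For every $u'$ in this set,
\[
  \ip{v-u}{u'}\le\ip{v-u}{u}\le\|v\|^2/4\le\rho^2/4 .
\]
The set is $t$ times the polar of $K$,
so the bipolar theorem gives $v-u\in\frac{\rho^2}{4t}K$.
Thus
\begin{equation}\label{eq:decomposition}
  v=u+\frac{\rho^2}{4t}\,w,\qquad|u|_*\le t,\quad w\in K,
\end{equation}
where $u$ and $w$ depend continuously on $v$.

Now we alternate the two steps.
Fix $f_0\in\FF$, and for $f\in\FF$ put $v_0:=(f-f_0)-G(f-f_0)$.
By \eqref{eq:G}, $\|v_0\|\le\gamma$.
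Given $v_j$ with $\|v_j\|\le4^{-j}\gamma$,
apply \eqref{eq:decomposition} with $\rho:=4^{-j}\gamma$ and $t:=4^{-j}\gamma^2$
to get
\[
  v_j=u_j+4^{-j-1}w_j,\qquad|u_j|_*\le4^{-j}\gamma^2,\quad w_j\in K .
\]
Put $v_{j+1}:=4^{-j-1}(w_j-G(w_j))$;
by \eqref{eq:G} again, $\|v_{j+1}\|\le4^{-j-1}\gamma$.
Let $J$ be the least integer with $4^{-J}\le\gamma$, and define
\[
  T(f):=f_0+G(f-f_0)+\sum_{j=0}^{J-1}4^{-j-1}G(w_j).
\]
This map is continuous, and $f-T(f)=u_0+\dots+u_{J-1}+v_J$.
Hence
\[
  |f-T(f)|_*\le\tfrac43\gamma^2+2\gamma^2\le\theta .
\]
Replacing each of the $J+1$ values of $G$ in the definition of $T(f)$
by a nearest point of the $\eta/2$-net of $G(K)$
changes $T(f)$ by at most $\eta$.
So $T(\FF)$ has an $\eta$-net of size at most $(1+16/\eta)^{k(J+1)}$,
and $J+1\le C\ln(2/\theta)$.
\end{proof}

\section{Vector fields with hidden zeros}
\label{app:hidden}

In the first two lemmas of this appendix $\LL$ may be any normed space.
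A \emph{$(\nu,R)$-cluster} consists of a centre $f_0\in\FF$
and $\nu$ points of $\FF$ that are within $R$ of $f_0$
and at mutual distances at least $R/2$.

\begin{lemma}\label{lem:packing}
For each $\delta\in(0,2)$ there is a $(\nu,R)$-cluster
with $R\ge\delta$ and $\ln\nu\ge\Ent(\delta)/J$,
where $J:=\lceil\log_2(2/\delta)\rceil$.
\end{lemma}

\begin{proof}
Let $\nu(R)$ be the largest size of a cluster of radius $R$.
A maximal cluster with a given centre
is an $R/2$-net of the part of $\FF$ within $R$ of that centre.
So $\Ent(R/2)\le\Ent(R)+\ln\nu(R)$.
Sum these inequalities over $R=2\delta,4\delta,\ldots,2^J\delta$
and use $\Ent(2^J\delta)=0$.
\end{proof}

\begin{lemma}\label{lem:hidden}
There are absolute constants $c_0\in(0,1)$ and $\Lambda_0\ge1$
with the following property.
For every $(\nu,R)$-cluster there is a random $\Lambda_0$-Lipschitz map $g$
from $\LL$ to the convex hull of the cluster (including its centre)
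such that any algorithm making at most $c_0\nu^{1/6}$ evaluations of $g$
will, with probability at least $3/4$,
make all of them at points $f$ with $\|g(f)-f\|\ge c_0R$.
\end{lemma}

\begin{proof}
We may assume that $f_0=0$ and $R=1$.
By taking $c_0$ small we may also assume that $\nu$ is large.
In this proof ``Lipschitz'' means Lipschitz with an absolute constant.

\medskip\noindent\emph{Coordinates.}
Choose points $z_1,\ldots,z_N$ of the cluster one at a time,
for as long as possible,
so that each is at distance more than $1/8$
from the linear span of any three or fewer earlier ones.
A subspace of dimension at most $3$
is within $1/8$ of at most $10^3$ points of the cluster.
This follows by comparing volumes,
because the nearest points in the subspace have norm at most $9/8$
and are at least $1/4$ apart.
When the process stops, therefore, $10^3(N+1)^3\ge\nu$.

For $a\in\R^N$ put $Za:=\sum_ua_uz_u$.
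If $a$ has at most four non-zero coordinates, then
\begin{equation}\label{eq:bilipschitz}
  \frac{\|a\|_\infty}{8\cdot9^3}\le\|Za\|\le\|a\|_1 .
\end{equation}
Indeed, the last non-zero coordinate is at most $8\|Za\|$ in absolute value,
deleting it multiplies $\|Za\|$ by at most $9$, and we can repeat the argument.

Let $\Sigma$ be the set of non-negative $a\in\R^N$ with $\|a\|_1\le1$
and at most two non-zero coordinates.
The $\ell_1$ and $\ell_\infty$ distances on $\Sigma$
agree to within a factor of $4$.
By \eqref{eq:bilipschitz}, $Z$ has a Lipschitz inverse on $Z(\Sigma)$.
A real Lipschitz function on a subset of a metric space
extends to the whole space with the same constant.
Extending each coordinate of the inverse,
we get a Lipschitz map from $\LL$ to $\ell_\infty^N$.
Follow it by these operations:
take positive parts;
subtract the third largest coordinate from all coordinates;
take positive parts again;
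divide by the $\ell_1$ norm if it exceeds $1$.
The result is a Lipschitz map $\lambda:\LL\to\Sigma$
with $\lambda(Za)=a$ for all $a\in\Sigma$.

\medskip\noindent\emph{A map of the fan.}
Let $e(t)$, $t\in\R$, be the path that equals the basis vector $e_i$ at $t=i$,
is linear between consecutive integers,
and is constant for $t\le1$ and for $t\ge N$.
The \emph{fan} is
\[
  \Omega:=\{re(t):r\in[0,1],\ t\in[1,N]\}\subseteq\Sigma .
\]
The formula $\omega(a)_i:=\max(0,\,a_i-\max_{|j-i|\ge2}a_j)$
defines a Lipschitz retraction $\omega$ of $\Sigma$ onto $\Omega$.
Put $d(t,t'):=\min(|t-t'|,1)$.
We have $\|e(t)-e(t')\|_1\le2d(t,t')$ for all $t,t'$,
and $\|e(t)-e(t')\|_1\ge d(t,t')$ for $t,t'\in[1,N]$.
By the triangle inequality,
points $a=re(t)$ and $a'=r'e(t')$ of the fan satisfy
\begin{equation}\label{eq:polar}
  |r-r'|\le\|a-a'\|_1,\qquad\max(r,r')\,d(t,t')\le2\|a-a'\|_1 .
\end{equation}

Let $\chi(t):=\min(1,\max(0,2t-3))$ and define $\Gamma:\Omega\to\Omega$ by
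\[
  \Gamma(re(t)):=
  \begin{cases}
    (1-4r\chi(t))\,e_1 & \text{if }0\le r\le1/4,\\
    (1-(2-4r)\chi(t))\,e(t-1) & \text{if }1/4\le r\le1/2,\\
    e(t+8r-5) & \text{if }1/2\le r\le3/4,\\
    e(t+1) & \text{if }3/4\le r\le1 .
  \end{cases}
\]
The value at $r=0$ does not depend on $t$.
The formulas agree where their ranges meet;
at $r=1/4$ this is because $\chi(t)<1$ implies $e(t-1)=e_1$.
For fixed $t$ the value is $16$-Lipschitz in $r$.
For fixed $r$, replacing $t$ by $t'$ changes it by at most $16r\,d(t,t')$.
By \eqref{eq:polar}, $\Gamma$ is Lipschitz.

We claim that
\begin{equation}\label{eq:displacement}
  \|\Gamma(a)-a\|_1\ge1/32\qquad\text{for all }a\in\Omega\text{ with }a_N=0 .
\end{equation}
Write $a=re(t)$ with $t\le N-1$, and $\Gamma(a)=r'e(t')$ with $t'\in[1,N]$.
There are four cases, each settled by \eqref{eq:polar}.
\begin{itemize}
\item If $r\le1/2$ and $t\le3/2$, then $r'=1$, so $|r-r'|\ge1/2$.
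\item If $r\le1/2$ and $t>3/2$,
  we can take $t'$ to be $1$ or $\max(t-1,1)$, so $d(t,t')\ge1/2$.
  Also $\max(r,r')\ge1/8$, since $r\le1/8$ implies $r'\ge1/2$.
\item If $1/2\le r\le3/4$, then $r'=1$, so $|r-r'|\ge1/4$.
\item If $r\ge3/4$, then $r'=1$ and $t'=t+1$, so $d(t,t')=1$.
\end{itemize}

\medskip\noindent\emph{Hiding the end of the fan.}
Let $\pi$ be a uniformly random permutation of $\{1,\ldots,N\}$;
we say that the index $\pi(i)$ has \emph{position} $i$.
Define
\[
  Z_\pi a:=\sum_ia_iz_{\pi(i)},\qquad
  \rho(f):=\omega\bigl(\lambda(f)_{\pi(1)},\ldots,\lambda(f)_{\pi(N)}\bigr),\qquad
  g:=Z_\pi\circ\Gamma\circ\rho .
\]
The maps $\rho$ and $g$ are Lipschitz,
and $g$ takes values in the convex hull of $0,z_1,\ldots,z_N$.
Since $\rho(Z_\pi a)=a$ for $a\in\Omega$,
we have $\rho(g(f))=\Gamma(\rho(f))$.
So \eqref{eq:displacement} gives $\|g(f)-f\|\ge c$
unless $\lambda(f)_{\pi(N)}>0$.

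Reveal $\pi(1)$ to the algorithm.
Let a \emph{probe} of an index reveal its position $i$
and the indices at positions $i-1$ and $i+1$, where these exist.
The vector $\lambda(f)$ does not depend on $\pi$,
and $g(f)$ is determined by $\pi(1)$
and probes of the at most two indices in the support of $\lambda(f)$.
It is therefore enough to show that $h:=\lfloor\sqrt N/4\rfloor$ probes
include the index $\pi(N)$ with probability at most $1/4$.

We argue as is usual for local search \cite{Aldous}.
Call a probe \emph{fresh} if the position of its index is not yet known.
Given the past, that position is uniformly distributed
over the at least $N-3h$ positions not yet revealed.
The probability that some fresh probe lands at a position $N-h$ or higher
is thus at most $h(h+1)/(N-3h)\le1/4$.
Any other probe raises the highest revealed position by at most $1$.
Outside this event, therefore,
the highest revealed position after $j$ probes is at most $N-h-1+j<N$,
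and $\pi(N)$ is never probed.
Since $h\ge c\nu^{1/6}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:field}
There is an absolute constant $c_1\in(0,1)$ with the following property.
Let $\LL$ be a Hilbert space.
For every $(\nu,R)$-cluster there is a random $1$-Lipschitz field
$S:\FF\to\LL$, bounded by $1$ and parallel to the affine hull of the cluster
(including its centre),
such that any algorithm making at most $c_1\nu^{1/6}$ evaluations of $S$
will, with probability at least $3/4$,
make all of them at points $f$ with $\gain(S,f)\ge c_1R^2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto that affine hull,
let $g$ be the map of Lemma \ref{lem:hidden}, and put
\[
  S(f):=\frac{g(\Pi f)-\Pi f}{\Lambda_0+1}.
\]
This field is $1$-Lipschitz,
and each evaluation of it takes one evaluation of $g$.
The point $y:=g(\Pi f)$ lies in $\FF$ and satisfies $\Pi y=y$.
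Hence $\|y-\Pi f\|\le\|y-f\|\le2$, and so $\|S(f)\|\le1$.
Finally, $S(f)$ is orthogonal to $f-\Pi f$, and therefore
\[
  \gain(S,f)\ge\ip{S(f)}{y-f}=\frac{\|g(\Pi f)-\Pi f\|^2}{\Lambda_0+1}.
\]
We can take $c_1:=c_0^2/(\Lambda_0+1)$.
\end{proof}

\end{document}
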